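# Condition-Based Production for Fleets with Convex Deterioration: Sharp Asymptotic Regret and the Value of Coordination

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** A fleet of $N$ machines must jointly meet a demand rate until a scheduled maintenance moment. Each machine wears through Poisson shocks whose intensity is a machine-specific function of its production rate. We ask what it is worth to know these production-deterioration relations, and what it is worth to let machines react to each other's condition.

**Methodology/Results:** We assume convex relations that are smooth and strictly curved at an interior sustainable rate, fixed preventive and corrective maintenance costs, and a linear shortfall penalty that exceeds a linear surplus bonus. The fleet is fixed, while the number $n$ of shocks that a machine can absorb grows in proportion to the horizon. Regret is measured against a clairvoyant. For every demand rate, we determine the optimal regret up to $o(\log^2 n)$ and attain it with a policy that does not know the relations. When demand equals the fleet's sustainable output, the optimal regret is an explicit constant times $\log^2 n$ to leading order. At that demand and for $N\ge2$, machines that see only their own condition have optimal regret $\Theta(n^{1/4})$ if the relations are known, and worst-case regret $n^{1/2+o(1)}$ if the base rates are unknown.

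**Managerial Implications:** In this asymptotic regime, a tightly loaded fleet that shares condition data but has no deterioration model outperforms every fleet that has a perfect model but shares nothing.

## 1. Introduction

Turbines in a wind farm, pumps in a station and parallel tools in a plant are usually maintained together, on a date fixed long in advance. Until then they serve one production target. Running a machine harder wears it faster, so the decision maker (DM) must keep deciding how much the fleet should produce and which machines should produce it.

Drent, Drent and Arts (2024) analyze such condition-based production for a single machine with Poisson deterioration and a known production-deterioration relation. They go beyond that setting in two directions, both numerically. For an unknown base rate, they simulate a Bayesian heuristic that takes the shape of the relation as given. For machines with a common demand, they derive optimality equations whose state space is exponential in the fleet size. They solve examples with two machines and observe that the optimal policy synchronizes deterioration.

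An operator typically faces both difficulties at once. She can invest in test programs that identify each machine's relation, or in a control system that links the machines. This paper determines what each investment buys when the relations are convex and the maintenance cost depends only on whether a machine has failed.

Table 1 gives the answer for a fleet whose demand equals its sustainable output. Here $n$ is the number of shocks that a machine can absorb, $p$ and $b$ are the penalty and bonus rates, and $\kappa$ is an explicit constant.

**Table 1.** Optimal regret against a clairvoyant at critical demand, under Assumption 1, for fixed $N\ge 2$ and $n\to\infty$.

| | Relations known | Relations unknown |
|---|---|---|
| Coordinated | $(1+o(1))\,\frac{b+p}{2}\,\kappa\log^2 n$ | the same, including the constant |
| Uncoordinated | $\Theta(n^{1/4})$ | $n^{1/2+o(1)}$ in the worst case over base rates |

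Under these assumptions, we make three contributions.

1. We solve the fleet problem asymptotically. For any fixed number of heterogeneous machines and any demand rate, we give the optimal expected profit in closed form up to $o(\log^2 n)$. The constant $16\kappa$ is a weighted harmonic mean of the machines' curvatures. To leading order, a critically loaded fleet of identical machines thus has the same total regret as one such machine.
2. We attain this profit without knowing the relations. Our policy uses no prior and no parametric family. It changes production rates $O(\log n\log\log n)$ times, by explicit formulas.
3. We determine the cost of not coordinating. At critical demand it is polynomial in $n$, even when the relations are known.

We review the literature in §2 and formulate the problem in §3. Coordinated fleets are treated in §4 and uncoordinated fleets in §5, and §6 concludes. Appendix A contains all proofs.

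## 2. Literature Review

Condition-based production was introduced by uit het Broek et al. (2020), whose structural results concern deterministic wear. uit het Broek et al. (2021) study load sharing between two units numerically. The closest work is Drent et al. (2024). We use the fleet model of their Appendix B and the two-level maintenance cost of their experiments. Moradi et al. (2026) study learning for replacement decisions, with deterioration outside the DM's control. Bhustali et al. (2026) examine decentralized management of engineering systems through reinforcement learning. We know of no earlier performance guarantee for the fleet model studied here.

Our methods are related to online resource allocation. Lueker (1998) and Bray (2025) obtain logarithmic regret in smooth problems. A demand target puts a kink in the revenue function, much as a gap in the value distribution does in the multisecretary problem. For such gaps, Besbes et al. (2022) and Jiang et al. (2022) prove $O(\log^2 n)$ regret by staying at the kink until the evidence for leaving it is strong. The reserve in our policy adapts their idea. Zhang (2026) shows that this order is tight for a mixture of two separated uniform distributions. These results give orders of growth for one DM who knows the model. We obtain the leading constant, for coupled machines with unknown relations.

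Unknown response curves generally cause regret of order at least $\sqrt n$ in dynamic pricing (Besbes and Zeevi 2009, Broder and Rusmevichientong 2012, Wang et al. 2014). Learning is cheaper here because the DM mainly needs the root of an equation. That root finding can be done at logarithmic cost goes back to Robbins and Monro (1951) and Lai and Robbins (1979). Our calibration phase is a batched version of their procedure, modified to respect the demand target. The last step in the proof of Theorem 4 is the classical two-point testing argument.

## 3. Problem Formulation

There are $N$ machines, new at time $0$ and maintained at time $T$. Machine $i$ produces at rate $s_i(t)\in[0,1]$ and receives shocks with intensity $u_i(t)=f_i(s_i(t))$. The *relation* $f_i$ includes the machine's base rate.

Let $P_1,\dots,P_N$ be independent unit-rate Poisson processes. The usage and deterioration level of machine $i$ are
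$$U_i(t)=\int_0^t u_i(v)\,dv,\qquad X_i(t)=P_i(U_i(t)).$$
A machine fails, and must stay off, when its level reaches $\xi$. Its *life* $\Gamma_i$ is the usage at which $P_i$ reaches $\xi$. The lives are independent $\mathrm{Gamma}(\xi,1)$ variables under every policy.

Policies are non-anticipating and may randomize. We use a standard property of this representation (Kurtz 1980): given the history at time $t$, the processes $P_i(U_i(t)+\cdot)-X_i(t)$ are again independent unit-rate Poisson processes. In particular, the remaining lives $\Gamma_i-U_i(t)$ are conditionally independent $\mathrm{Gamma}(\xi-X_i(t),1)$ variables.

The demand rate is $D\in[0,N]$. With $S(t)=\sum_i s_i(t)$, revenue accrues at rate $r(S(t)-D)$, where
$$r(z)=bz^+-pz^-,\qquad 0\le b<p.$$
At time $T$, a working machine costs $c_p$ and a failed machine costs $c_u\ge c_p$.

We put $n=\xi-1$ and $T=n$, and let $n\to\infty$ with $N$, the $f_i$, $b$ and $p$ fixed. Any horizon proportional to $n$ reduces to this case by a change of time unit. The demand and the maintenance costs may depend on $n$.

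**Assumption 1.** *Each $f_i$ is continuous, convex and strictly increasing, with $f_i(0)=0$ and $f_i(1)>1$. Near the sustainable rate $s_i^*$, defined by $f_i(s_i^*)=1$, it is twice continuously differentiable, and $f_i''(s_i^*)>0$.*

The condition $f_i(1)>1$ says that a machine run at full rate would typically fail before maintenance. The assumption allows power laws with machine-specific exponents above one. It excludes linear and concave relations.

Let $g_i$ be the inverse of $f_i$, extended by the value $1$ beyond $f_i(1)$. It is concave. Define
$$\gamma_i=g_i'(1),\quad h_i=-g_i''(1),\quad \sigma^2=\sum_i\gamma_i^2,\quad a=\Big(\sum_i\frac{\gamma_i^2}{h_i}\Big)^{-1},\quad \kappa=\frac{a\sigma^2}{16}.$$
The fleet's slack is $\delta=\sum_i s_i^*-D$. Demand is *critical* if $\delta=0$.

**Remark 1.** Critical demand arises naturally when the maintenance interval is optimized. In the deterministic approximation, an interval $T$ earns $r(\sum_i g_i(y)-D)-Nc_p\,y/n$ per unit time, where $y=n/T$. This function is concave in $y$, and its maximum lies at the kink for a whole interval of values of $c_p/n$.

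**Definition 1.** A policy is *blind* if it does not depend on $f_1,\dots,f_N$. It is *uncoordinated* if each $s_i(t)$ depends on the history only through machine $i$'s own history and its own independent randomization.

A clairvoyant knows the relations and the lives. By concavity, she does best by running at, or just below, the constant rates $\tilde s_i=g_i(\tilde u_i)$, where $\tilde u_i=\Gamma_i/n$. The supremum of her profit is $r(Z)-Nc_p$, where $Z=n(\sum_i\tilde s_i-D)$ is her cumulative surplus. The *regret* of a policy $\pi$ is
$$R(\pi)=\mathbb E\,r(Z)-Nc_p-\mathbb E[\text{profit of }\pi].$$
Taylor's theorem gives
$$Z=n\delta+\sum_i\gamma_i(\Gamma_i-n)+O\Big(\sum_i(\Gamma_i-n)^2/n\Big).\tag{1}$$
Hence $(Z-n\delta)/(\sigma\sqrt n)$, whose law does not depend on $D$, is asymptotically standard normal.

Define the lost output and the cumulative surplus and shortfall by
$$L_i=n\tilde s_i-\int_0^n s_i\,dt,\qquad L=\sum_iL_i,\qquad A^\pm=\int_0^n(S-D)^\pm dt.$$
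Let $\rho=r(Z)-\int_0^n r(S-D)\,dt$. Then $R(\pi)\ge\mathbb E\rho$, with equality if no machine ever fails.

**Lemma 1.** *On every sample path, $L_i\ge0$ and*
$$\rho=r(Z)-r(Z-L)+(p-b)\min\{A^+,A^-\}=\begin{cases}bL+(p-b)A^-,&Z\ge0,\\ pL+(p-b)A^+,&Z<0.\end{cases}\tag{2}$$

There are thus two ways to lose revenue. The fleet can produce too little in total, or it can overproduce at one time and underproduce at another. The next lemma shows that uneven operation causes the first kind of loss.

**Lemma 2.** *For each $\eta\in(0,1)$ there is a $\theta>0$ such that, whenever $|\tilde u_i-1|\le\theta$,*
$$L_i\ge(1-\eta)\frac{h_i}{2}\int_0^n\min\{(u_i-\tilde u_i)^2,\ \theta|u_i-\tilde u_i|\}\,dt+\frac{\gamma_i}{2}\big(\Gamma_i-U_i(n)\big).\tag{3}$$
*Consequently, there is a constant $C$ such that, if $\tilde u_i$ is close enough to $1$, every interval $I\subseteq[0,n]$ satisfies*
$$\int_I\big(|u_i-\tilde u_i|+|s_i-\tilde s_i|\big)dt\le C\big(\sqrt{|I|L_i}+L_i\big).\tag{4}$$

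## 4. Coordinated Fleets: Analytical Results

We first bound the regret of every policy from below, and then match the bound with a blind policy. Let $\Phi$ be the standard normal distribution function, and put
$$\Lambda=\min\{n,\ 1+\delta^{-2}\},\qquad \mu=b\,\Phi(\delta\sqrt n/\sigma)+p\,\Phi(-\delta\sqrt n/\sigma).$$
At critical demand, $\Lambda=n$ and $\mu=(b+p)/2$.

### 4.1. Known Relations

**Theorem 1.** *Under Assumption 1, uniformly over $D\in[0,N]$ and over all policies, including those that know the relations,*
$$R(\pi)\ge\mu\kappa\log^2\Lambda-o(\log^2 n).$$

To see where the constant comes from, suppose that time $\tau$ remains. The output still obtainable is uncertain by about $\sigma\sqrt\tau$. A fleet that expects a surplus must leave about $\sigma\sqrt{\tau\log\tau}$ of it unproduced, or else it too often ends in a shortfall that it could have avoided. A fleet that expects a shortfall must postpone the same amount.

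This reserve shrinks nonlinearly with $\tau$, which forces uneven operation. Changing total output by $v$, with the change split optimally over the machines, loses output at rate $av^2/2$. The total loss is therefore about
$$\frac a2\int_1^\Lambda\frac{\sigma^2\log\tau}{4\tau}\,d\tau=\kappa\log^2\Lambda .$$
In the proof, Hardy's inequality shows that no other way of keeping the reserve is cheaper.

### 4.2. A Blind Synchronization Policy

Let $m=\lceil\log\log n\rceil$, $\varepsilon=1/m$ and $t_0=m^7\log n$. The policy $\pi_B$ has three phases. It switches all machines off for good if some machine reaches level $n$, or if a prescribed rate is undefined or outside $[0,1]$. No machine ever fails.

**Survey.** For $j=1,\dots,m$, run every machine at rate $j/m$ for time $m^6\log n$. Let $F_{i,j}$ be the observed number of shocks per unit time. With $j$ the first index for which $F_{i,j}\ge1$, set
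$$\hat s_i^{\,0}=\frac jm,\qquad \hat\gamma_i=\frac1{m(F_{i,j+1}-F_{i,j})},\qquad \hat h_i=\hat\gamma_i^3m^2(F_{i,j+1}-2F_{i,j}+F_{i,j-1}).$$
Put $\hat\sigma^2=\sum_i\hat\gamma_i^2$. Choose weights $\hat\alpha_i$ proportional to $\hat\gamma_i^2/\hat h_i$ that sum to one.

**Calibration.** Let $t_k=2^kt_0$, and let $k^*$ be the largest $k$ with $t_k\le n/2$. Epoch $k=0,\dots,k^*-1$ occupies $[t_k,t_{k+1})$. Put $\hat\delta_k=\sum_i\hat s_i^{\,k}-D$ and $w_k=m\sqrt{\log n/t_k}$. Use the rates
$$s_i^k=\hat s_i^{\,k}-\frac{\hat\delta_k}{N}\,\mathbf 1\{|\hat\delta_k|\le w_k\},$$
and then update
$$\hat s_i^{\,k+1}=s_i^k+\hat\gamma_i\Big(1-\frac{X_i(t_{k+1})-X_i(t_k)}{t_k}\Big).$$
Write $\hat s=\hat s^{\,k^*}$ and $\hat\delta=\sum_i\hat s_i-D$.

**Synchronization.** Let $\tau_j=(1-\varepsilon)^j(n-t_{k^*})$, and let $J$ be the first index with $\tau_J\le t_0$. Epoch $j<J$ starts when time $\tau_j$ remains and lasts $\varepsilon\tau_j$. Define the reserve
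$$B_j=(1+\varepsilon^{1/4})\,\hat\sigma\beta_j+m\beta_j',\qquad \beta_j=\sqrt{\tau_j\log\tau_j},\qquad \beta_j'=\sqrt{n\log n}\,(\tau_j/n)^{3/4}.$$
At the start of epoch $j$, compute
$$x_i^j=n-X_i-\tau_j,\qquad z_j=\hat\delta\tau_j+\sum_i\hat\gamma_ix_i^j,$$
$$q_j=\operatorname{sign}(z_j)\min\big\{\varepsilon|z_j|,\ (B_{j+1}-(1-\varepsilon)|z_j|)^+\big\},$$
and use the rates
$$s_i=\hat s_i+\frac{\hat\gamma_ix_i^j}{\tau_j}-\frac{\hat\alpha_iq_j}{\varepsilon\tau_j}.\tag{5}$$
Switch everything off when time $\tau_J$ remains.

Here $x_i^j$ counts the shocks that machine $i$ has in hand relative to a straight-line wear plan. The second term of (5) gives healthier machines more load and pulls all deterioration levels toward that line. The quantity $z_j$ forecasts the fleet's remaining surplus, and $q_j$ is the amount held back to protect the reserve. While $|z_j|\le B_{j+1}$, total output equals $D$ exactly, so any slowdown of one machine is made up by the others. Both features resemble the two-machine sample paths in Drent et al. (2024).

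### 4.3. Performance of the Blind Policy

**Theorem 2.** *For every fleet satisfying Assumption 1, uniformly over $D\in[0,N]$,*
$$R(\pi_B)\le(\mu\kappa+o(1))\log^2\Lambda+O\big(\log n\,(\log\log n)^7\big).$$

For fixed noncritical demand, only the second term grows. Together, Theorems 1 and 2 give the value of the fleet's dynamic program.

**Corollary 1.** *Under Assumption 1, let $G$ be standard normal. Uniformly over $D\in[0,N]$, the optimal expected profit with known relations equals*
$$\mathbb E\,r\big(n\delta+\sigma\sqrt n\,G\big)-Nc_p-\mu\kappa\log^2\Lambda+o(\log^2n),$$
*and so does the expected profit of $\pi_B$. At critical demand,*
$$R(\pi_B)\sim\inf_\pi R(\pi)\sim\frac{b+p}{2}\,\kappa\log^2n .$$

Since $a\sigma^2$ is a weighted harmonic mean of the $h_i$, the constant $\kappa$ lies between $\min_ih_i/16$ and $\max_ih_i/16$. A larger fleet needs a larger reserve, but it also has more machines over which to spread the adjustment. For identical machines these effects cancel exactly. The lower-order terms may still grow with $N$.

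## 5. Value of Coordination

We now let each machine see only its own condition.

### 5.1. Known Relations

The machines may agree on any plan in advance, using full knowledge of all relations.

**Theorem 3.** *Under Assumption 1, let $N\ge2$ and $\delta=0$. The optimal regret among uncoordinated policies is $\Theta(n^{1/4})$.*

Each machine must absorb a deviation of order $\sqrt n$ in its own life. Absorbing it in the last $\tau$ time units costs order $n/\tau$, because wear is convex. Absorbing it earlier fixes the sign of the fleet's surplus too soon. With probability of order $\sqrt{\tau/n}$, the deviations nearly cancel and the remaining shocks decide that sign. A coordinated fleet recognizes this event and waits. An uncoordinated fleet cannot, and then loses order $\sqrt\tau$. The costs $n/\tau$ and $\tau/\sqrt n$ balance at $\tau=n^{3/4}$.

### 5.2. Unknown Base Rates

Without coordination, even ignorance of the base rates alone changes the exponent.

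**Theorem 4.** *Let $N\ge2$, let $f_1,\dots,f_N$ satisfy Assumption 1, and let $D=\sum_is_i^*$. For a sufficiently small fixed $\eta>0$, let $\mathcal F$ consist of the fleets $(\lambda_1f_1,\dots,\lambda_Nf_N)$ with $|\lambda_i-1|\le\eta$ for all $i$.*

*(i) There is a $c>0$ such that, for large $n$, every uncoordinated policy that does not depend on $\lambda$ has regret at least $c\sqrt n$ on some fleet in $\mathcal F$ for which demand is critical.*

*(ii) A blind uncoordinated policy has regret $O\big(\sqrt{n\log n}\,(\log\log n)^{7/2}\big)$ uniformly over $\mathcal F$.*

## 6. Concluding Remarks

For fleets with smooth convex relations and two-level maintenance costs, we determined the optimal profit up to $o(\log^2n)$ and attained it without knowing the relations. At critical demand, knowing them does not even improve the leading constant of the regret. Giving up coordination raises the regret to a power of $n$, and only then does knowledge of the relations change its order.

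The results are asymptotic. The tuning of $\pi_B$ was chosen for the proof, and we make no claim about its performance at small failure levels. Concave relations, maintenance costs that rise gradually with wear, and fleets that grow with $n$ are not covered.

## Appendix A. Proofs of Statements

Throughout, $n$ is large and $\|\cdot\|$ is the maximum norm. The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $D$ or the policy.

### A.1. Proof of Lemma 1

Jensen's inequality gives $\int s_i=\int g_i(u_i)\le ng_i(\Gamma_i/n)$, so $L_i\ge0$. We have $A^+-A^-=Z-L$, and the revenue is
$$bA^+-pA^-=r(A^+-A^-)-(p-b)\min\{A^+,A^-\}.$$
This gives the first equality. Substituting $Z=L+A^+-A^-$ in $r(Z)-bA^++pA^-$ gives the second. ∎

### A.2. Proof of Lemma 2

We have the identity
$$L_i=\int_0^n\big[g_i(\tilde u_i)+g_i'(\tilde u_i)(u_i-\tilde u_i)-g_i(u_i)\big]dt+g_i'(\tilde u_i)\big(\Gamma_i-U_i(n)\big).$$
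Choose $\theta$ so that $-g_i''\ge(1-\eta)h_i$ and $g_i'\ge\gamma_i/2$ on $[1-2\theta,1+2\theta]$. The bracket is then at least $(1-\eta)h_i(u_i-\tilde u_i)^2/2$ when $|u_i-\tilde u_i|\le\theta$. It is convex in $u_i$ and vanishes at $\tilde u_i$, which gives the linear bound elsewhere. This proves (3).

For (4), take $\eta=1/2$ and split $I$ according to whether $|u_i-\tilde u_i|\le\theta$. Apply the Cauchy–Schwarz inequality on the part where this holds, and (3) on both parts. Finally, concavity and $g_i(0)=0$ give $|s_i-\tilde s_i|\le(\tilde s_i/\tilde u_i)|u_i-\tilde u_i|$. ∎

### A.3. Proof of Theorem 1

Fix $\eta\in(0,1/10)$. In this proof, constants other than $C_0$ may depend on $\eta$. It suffices to show that
$$R(\pi)\ge\mu\kappa\log^2\Lambda-C_0\eta\log^2n$$
for large $n$. We may therefore assume $R(\pi)\le p\kappa\log^2n$ and $\Lambda\ge n^{2\eta}$. Put $\mathcal T=[n^\eta,\Lambda n^{-\eta}]$. All estimates below are uniform over $\tau\in\mathcal T$.

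**Step 1: A good policy keeps a reserve.** At time $t=n-\tau$, define
$$k_i=\xi-X_i(t),\quad \ell_i=\Gamma_i-U_i(t),\quad x_i=k_i-\tau,\quad \hat Z=n\sum_ig_i\Big(\frac{U_i(t)+k_i}{n}\Big)-nD.$$
Let $E_\tau$ be the event, known at time $t$, that
$$\|x\|\le\sqrt\tau\log^2n,\qquad |\gamma\cdot x|\le(1-2\eta)\sigma\sqrt{\tau\log\tau},\qquad |\hat Z|>\sqrt\tau\log n,$$
and $|U_i(t)+k_i-n|\le n/2$ for all $i$. We claim that $\mathbb P(E_\tau)\to0$.

On $E_\tau$, let $\varsigma=\operatorname{sign}\hat Z$ and $a_i=(1-\eta)(\gamma_i/\sigma)\sqrt{\tau\log\tau}$. Consider the further event
$$-\varsigma(\ell_i-k_i)\in[a_i,\ a_i+\sqrt\tau]\quad\text{for all }i.\tag{6}$$
By Stirling's formula, the $\mathrm{Gamma}(k,1)$ density at $k+y$ is $(1+o(1))(2\pi k)^{-1/2}e^{-y^2/2k}$ when $y=O(\sqrt{k\log k})$. Since $k_i\sim\tau$, the event (6) has conditional probability at least $\tau^{-(1-\eta)^2/2-o(1)}$.

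On (6), we have $|Z-\hat Z|\le C\sqrt{\tau\log\tau}$, so $Z$ has sign $\varsigma$. The largest surplus obtainable after time $t$ is
$$Z_\tau=\tau\sum_ig_i(\ell_i/\tau)-\tau D=\tau\delta+\sum_i\gamma_i(\ell_i-\tau)+O(\log^4n).$$
Because $|\delta|\tau\le\sqrt\tau$ on $\mathcal T$, it follows that $\varsigma Z_\tau\le-\sqrt\tau$.

By concavity of the $g_i$, the net surplus before time $t$ is at most $Z-Z_\tau$. As $Z$ and $Z_\tau$ have opposite signs,
$$\rho\ge r(Z)-r(Z-Z_\tau)-r(Z_\tau)=(p-b)|Z_\tau|\ge(p-b)\sqrt\tau.$$
Hence $R(\pi)\ge(p-b)\tau^{\eta/2}\,\mathbb P(E_\tau)$, which proves the claim.

**Step 2: The reserve shows in later operation.** Take $\theta$ from Lemma 2 and define
$$v_i=(u_i-\tilde u_i)\mathbf 1\{|u_i-\tilde u_i|\le\theta\},\qquad y_i(\tau)=\int_{n-\tau}^nv_i\,dt.$$
Let $E=\{L\le\log^3n,\ \|\tilde u-1\|\le\sqrt{\log n/n}\}$. On $E$, inequality (3) gives
$$\ell_i=\tau\tilde u_i+y_i(\tau)+O(L)=\tau+y_i(\tau)+o(\sqrt\tau),\qquad |y_i(\tau)|\le C\sqrt{\tau\log^3n}.$$
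In particular, $\ell_i\le2\tau$ on $E$.

Apply Chebyshev's inequality conditionally on the history. If $k_i>4\tau$, then $\ell_i\le2\tau$ has probability $o(1)$. If $k_i\le4\tau$, then $|\ell_i-k_i|>\sqrt\tau(\log n)^{1/4}$ has probability $o(1)$. Also, $|Z|\le n^{1/2-\eta/4}$ has probability $o(1)$ by (1).

Outside these exceptional events, $E$ and the inequality
$$|\gamma\cdot y(\tau)|\le(1-3\eta)\sigma\sqrt{\tau\log\tau}\tag{7}$$
together imply $E_\tau$. So $E$ and (7) hold together with probability $o(1)$.

**Step 3: Hardy's inequality.** The measure $\tau^{-1}\log\tau\,d\tau$ gives $\mathcal T$ a mass between $\frac12\log^2\Lambda-\eta\log^2n$ and $\log^2n$. By Step 2, Fubini's theorem and Markov's inequality, with probability $1-o(1)$ either $E$ fails or the set of $\tau$ satisfying (7) has mass at most $\eta\log^2n$. In the second case,
$$\int_0^n\Big(\frac{\gamma\cdot y(\tau)}{\tau}\Big)^2d\tau\ge\frac{\sigma^2}{2}\log^2\Lambda-C_0\eta\log^2n.$$
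Hardy's inequality (Hardy et al. 1952, Theorem 327) states that $\int_0^\infty(\tau^{-1}\int_0^\tau\phi)^2d\tau\le4\int_0^\infty\phi^2$. So the left side is at most $4\int_0^n(\gamma\cdot v)^2dt$.

The Cauchy–Schwarz inequality gives $\sum_ih_iv_i^2\ge a(\gamma\cdot v)^2$. On $E$, inequality (3) therefore yields
$$L\ge\kappa\log^2\Lambda-C_0\eta\log^2n.$$
This also holds when $L>\log^3n$, so it holds with probability $1-o(1)$. By (2), $\rho\ge(b\mathbf 1\{Z\ge0\}+p\mathbf 1\{Z<0\})L$. The factor multiplying $L$ has mean $\mu+o(1)$ by (1), and the theorem follows. ∎

### A.4. Proof of Theorem 2

Put $M=\sqrt{n\log n}$ and $\chi=\log(\Lambda\log^2n)$. Then $\chi^2\le(1+\varepsilon)\log^2\Lambda+O(t_0)$. Call a nonnegative random variable *negligible* if its mean is $o(\chi^2)+O(t_0)$, uniformly in $D$. We will prove that
$$\min\{A^+,A^-\}\text{ is negligible},\qquad L\le\kappa\chi^2+\text{negligible}.\tag{8}$$
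This suffices. Indeed, (2) and (8) give
$$\rho\le\kappa\chi^2\big(b+(p-b)\mathbf 1\{Z<\kappa\chi^2\}\big)+\text{negligible},$$
and the factor in parentheses has mean $\mu+o(1)$ by (1).

The *noise* of machine $i$ in an epoch is the increment of $P_i$ over the planned usage interval, minus the length of that interval. This definition applies even if a shutdown interrupts the epoch. The noise of an epoch that is never started is zero.

**Step 1: Survey and calibration.** Let $\Omega$ be the event that every survey or calibration epoch, of length $t$ say, has noise at most $C\sqrt{t\log n}$ in norm. For suitable $C$, Poisson tail bounds give $\mathbb P(\Omega^c)\le n^{-2}$. Since $L,A^\pm\le Nn$, we work on $\Omega$ from now on.

On $\Omega$, we have $|F_{i,j}-f_i(j/m)|\le C\varepsilon^3$. Hence $\|\hat s^{\,0}-s^*\|\le2\varepsilon$, $\hat\gamma_i=\gamma_i+O(\varepsilon)$ and $\hat h_i=h_i+o(1)$. It follows that $\hat\alpha_i=a\gamma_i^2/h_i+o(1)$ and
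$$\hat\gamma_i\,(f_i(s)-1)=(1+O(\varepsilon))(s-s_i^*)\qquad\text{for }|s-s_i^*|\le3\varepsilon.\tag{9}$$

Write $e^k=\hat s^{\,k}-s^*$ and $d^k=s^k-s^*$, and let $\bar\nu^k$ be the noise of calibration epoch $k$. Then $\|d^k\|\le\|e^k\|+w_k$. As long as (9) applies,
$$\|e^{k+1}\|\le C\varepsilon\|d^k\|+C\|\bar\nu^k\|/t_k\le C\varepsilon\|e^k\|+C\sqrt{\log n/t_k}.\tag{10}$$
Note that $\sqrt{\log n/t_k}=\varepsilon^{7/2}2^{-k/2}$. By induction, $\|e^k\|\le2\varepsilon$ and $\|d^k\|\le3\varepsilon$ for all $k$, so (9) always applies. Iterating (10) gives $\|e^k\|\le C\sqrt{\log n/t_k}$ for $k\ge3$. In particular, $e=\hat s-s^*$ satisfies $\|e\|\le CM/n$.

For $k\ge3$ we thus have $|\hat\delta_k-\delta|\le w_k/2$, and each such epoch is of one of two kinds:

- (a) $S=D$ and $|\delta|\le2w_k$;
- (b) $d^k=e^k$, $|\delta|\ge w_k/2$, and $S-D$ has the sign of $\delta$.

In both cases, $\|d^k\|\le2\|e^k\|+|\delta|\mathbf 1\{|\delta|\le2w_k\}$. Let $Q=\sum_kt_k\|d^k\|^2$. The terms $t_k\delta^2$ with $|\delta|\le2w_k$ form a geometric series with sum at most $8m^2\log n$. The first inequality in (10) then gives
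$$Q\le Ct_0+C\varepsilon^2Q+C\sum_k\|\bar\nu^k\|^2/t_k .$$
The last sum has mean $O(\log n)$, so $Q$ is negligible.

Finally, $x_i^0=t_{k^*}-X_i(t_{k^*})$ and $\sum_{k\ge3}t_k\|d^k\|\le CmM$. By (9),
$$\hat\gamma_ix_i^0=-\sum_{k\ge3}t_kd_i^k+O(M).$$
The sum $\sum_id_i^k$ equals $-\delta$ in case (a) and is $O(\sqrt{\log n/t_k})$ in case (b). Therefore
$$\|x^0\|\le CmM,\qquad z_0=\delta t'+O(M)\quad\text{for some }t'\in[n/2,n].\tag{11}$$
These bounds also show that no shutdown occurs in the first two phases.

**Step 2: The machines stay synchronized.** Let $\nu^j$ be the noise of synchronization epoch $j$. Let $J'$ be the first $j<J$ with $\|\nu^j\|>10\sqrt\varepsilon\beta_j$, and put $J'=J$ if there is none. Define
$$W_j=\sqrt m\,\beta_j+m\beta_j'.$$
From one epoch to the next, $\beta_j$ and $\beta'_j$ are each multiplied by a factor in $[1-0.8\varepsilon,\,1-\varepsilon/2]$. The same then holds for $B_j$ and $W_j$. Moreover, $W_j/\tau_j$ increases with $j$ and is $o(\varepsilon)$ for $j\le J$. The definition of $q_j$ gives $|q_j|\le\varepsilon B_{j+1}\le C\varepsilon W_j$.

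Let $y_i^j=\varepsilon\tau_j(f_i(s_i)-1)$ be the excess usage in epoch $j$, and put $q_i^j=\hat\alpha_iq_j/\hat\gamma_i$. If the rates (5) are within $\varepsilon$ of $s^*$, then (9) gives
$$y_i^j=\varepsilon x_i^j-q_i^j+\omega_i^j,\qquad |\omega_i^j|\le C\varepsilon|y_i^j|+C\varepsilon\tau_jM/n,\tag{12}$$
and
$$x_i^{j+1}=x_i^j-y_i^j-\nu_i^j=(1-\varepsilon)x_i^j+q_i^j-\omega_i^j-\nu_i^j.\tag{13}$$
Since $\tau_jM/n\le\beta'_j$, for $j<J'$ this implies
$$\|x^{j+1}\|\le(1-0.9\varepsilon)\|x^j\|+C\varepsilon W_j.$$
Starting from (11), induction yields
$$\|x^j\|\le CW_j\qquad(j\le J').\tag{14}$$
At each step of the induction, (14) keeps the rates within $\varepsilon$ of $s^*$ and the levels below $n$. So (12) applies, and there is no shutdown before epoch $J'$.

Substituting (14) in (12) gives, for $j<J'$,
$$\|\omega^j\|\le C\varepsilon(\sqrt\varepsilon\beta_j+\beta_j'),\qquad \sum_{j\le l<J'}\|\omega^l\|\le C(\sqrt\varepsilon\beta_j+\beta'_j).\tag{15}$$

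On $\{J'\ge j\}$, each Poisson count in epoch $j$ has conditional mean at most $2\varepsilon\tau_j$. Bernstein's inequality gives $\mathbb P(J'=j)\le\tau_j^{-10}$ for $j<J$. On the same event, each remaining life at the start of epoch $j$ is Gamma with shape at most $2\tau_j$. Put $t^*=n-\tau_{J'}$. Summing over $j$, with the Cauchy–Schwarz inequality for the terms $j<J$, gives
$$\mathbb E\,\tau_{J'}=O(t_0),\qquad \mathbb E[\Gamma_i-U_i(t^*)]=O(t_0).\tag{16}$$

**Step 3: Surplus and shortfall rarely both occur.** Let $z_j^\circ=(1-\varepsilon)z_j+q_j$. By (5), the net surplus of epoch $j$ is $z_j-z_j^\circ$, which is at most $\varepsilon|z_j|$ in absolute value. If it is nonzero, then it has the common sign of $z_j$ and $z_j^\circ$, and $|z_j^\circ|\ge B_{j+1}$. By (13),
$$z_{j+1}=z_j^\circ-\hat\gamma\cdot(\omega^j+\nu^j).\tag{17}$$

Call $j<J'$ *bad* if
$$\max_{j\le l<J'}\Big|\sum_{k=j}^l\hat\gamma\cdot\nu^k\Big|>(1+\varepsilon^{1/4}/2)\,\hat\sigma\beta_j.$$
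For $|\vartheta|\le C\varepsilon$, on $\{J'\ge k\}$, the conditional expectation of $e^{\vartheta\hat\gamma\cdot\nu^k}$ is at most $\exp((1+C\varepsilon)\vartheta^2\hat\sigma^2\varepsilon\tau_k/2)$. Also, $\sum_{k\ge j}\varepsilon\tau_k\le\tau_j$. Apply the maximal inequality to the resulting exponential supermartingales, with $\vartheta=\pm(1+\varepsilon^{1/4}/2)\beta_j/(\hat\sigma\tau_j)$. This gives
$$\mathbb P(j\text{ is bad})\le2\tau_j^{-1/2-\varepsilon^{1/4}/4}.\tag{18}$$
If $j$ is not bad, then by (15) every partial sum of the disturbances in (17), starting from $j$, has absolute value at most
$$(1+\varepsilon^{1/4}/2)\hat\sigma\beta_j+C(\sqrt\varepsilon\beta_j+\beta'_j)<B_{j+1}.\tag{19}$$

Suppose that $S-D$ takes both signs on $[t_3,t^*)$. By (a) and (b), the second sign first appears in a synchronization epoch $l$. We claim that there is a bad $j<l$ such that $z_j$ and $z_l$ have opposite signs. Consider the last earlier epoch with $S\ne D$.

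- If it is synchronization epoch $j$, then $|z_j^\circ|\ge B_{j+1}$, and $z_l-z_j^\circ$ is a partial sum of disturbances. By (19), $j$ is bad.
- If it is a calibration epoch, then $|\delta|\ge mM/(2n)$ by (b). So $\operatorname{sign}(\delta)z_0\ge mM/5$ by (11). Now $z_l-z_0$ is a partial sum of disturbances, and the left side of (19) is $O(M)$ for $j=0$. Hence $j=0$ is bad.

Since $z_j$ and $z_l$ have opposite signs, (14) forces $|\hat\delta|\le CW_l/\tau_l$. Thus $|z_k|\le CW_k$ for $l\le k<J'$. The absolute surpluses of these epochs sum to at most $CW_l\le CW_j$. In all cases, therefore,
$$\min\{A^+,A^-\}\le N(t_3+\tau_{J'})+C\sum_jW_j\mathbf 1\{j\text{ is bad}\}.$$
By (18), the last sum has mean at most
$$C\sqrt m\sum_j\sqrt{\log\tau_j}\;\tau_j^{-\varepsilon^{1/4}/4}+Cm\sqrt{\log n}\sum_j(\tau_j/n)^{1/4}\le Cm^2\sqrt{\log n}.$$
Here we used that consecutive values of $\log\tau_j$ differ by at least $\varepsilon$. With (16), this proves the first part of (8).

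**Step 4: The cost of holding back.** For a scalar sequence $v$, define the norm
$$|v|_*^2=\sum_{j<J'}\frac{v_j^2}{\varepsilon\tau_j}.$$
We show that
$$|q|_*^2\le\sigma^2\chi^2/8+\text{negligible}.\tag{20}$$
If $\tau_j>e^\chi$, then $|\delta|\ge\log n/\sqrt{\tau_j}$. This dominates both $|\hat\delta-\delta|$ and $W_j/\tau_j\le2m\sqrt{\log n/\tau_j}$, so $q_j=0$ by (14). The remaining sums in this step run over $j<J'$ with $\tau_j\le e^\chi$. There are at most $m\chi+1$ such indices.

Put
$$\Delta_j=B_{j+1}-(1-\varepsilon)B_j>0,\qquad \zeta_j=\min\{|z_j|/B_j,1\},\qquad \zeta_j^\circ=\min\{|z_j^\circ|/B_{j+1},1\}.$$
Since $|z_j^\circ|\ge\min\{|z_j|,B_{j+1}\}$, we have $\zeta_j^\circ\ge\zeta_j$. If $q_j\ne0$, then $|z_j^\circ|=\zeta_j^\circ B_{j+1}$, and so
$$|q_j|=|z_j^\circ|-(1-\varepsilon)|z_j|\le\Delta_j+B_{j+1}(\zeta^\circ_j-\zeta_j).$$
Combine this with $q_j^2\le\Delta_j^2+2|q_j|(|q_j|-\Delta_j)^+$ and $|q_j|\le\varepsilon B_{j+1}$ to obtain
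$$\frac{q_j^2}{\varepsilon\tau_j}\le\frac{\Delta_j^2}{\varepsilon\tau_j}+\frac{2B_j^2}{\tau_j}(\zeta_j^\circ-\zeta_j).\tag{21}$$

For the first term, $\Delta_j\le(1+\varepsilon^{1/4})\hat\sigma\varepsilon\beta_j/2+m\varepsilon\beta_j'$. We also have $\sum\varepsilon\log\tau_j\le\chi^2/2+\varepsilon\chi$ and $\sum\varepsilon\beta_j'^2/\tau_j\le C\log n$. Using
$$(v+w)^2\le(1+\varepsilon)v^2+2mw^2,\tag{22}$$
we find that the first terms of (21) sum to at most $(1+o(1))\sigma^2\chi^2/8+O(m^3\log n)$.

For the second term, $B_j^2/\tau_j\le C\chi+Cm^2(\tau_j/n)^{1/2}\log n$. The latter part contributes $O(m^3\log n)$ in total. Telescoping with (17) gives
$$\sum(\zeta^\circ_j-\zeta_j)\le1+C\sum\frac{\|\omega^j\|+\|\nu^j\|}{B_j}.$$
By (15), $\|\omega^j\|/B_j\le C\varepsilon^{3/2}$. The noise term of epoch $j$ has mean at most $C\sqrt{\varepsilon/\log\tau_j}$. So the right side has mean at most $1+C\sqrt\varepsilon\,\chi+C\sqrt{m\chi}$. After multiplication by $C\chi$ this is negligible, because $\sqrt m\,\chi^{3/2}\le\varepsilon\chi^2+m^5$. This proves (20).

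**Step 5: Lost output.** Fix $i$ and put $v_j=q_i^j-\omega_i^j-\nu_i^j$. Expanding the squares and using (13) verifies the identity
$$\frac{(\varepsilon x_i^j-v_j)^2}{\varepsilon\tau_j}+\frac{(x_i^{j+1})^2}{\tau_{j+1}}=\frac{(x_i^j)^2}{\tau_j}+\frac{v_j^2}{\varepsilon\tau_{j+1}}.$$
By (12), $\varepsilon x_i^j-v_j=y_i^j+\nu_i^j$. Summing over $j<J'$ gives
$$|y_i+\nu_i|_*^2\le\frac{(x_i^0)^2}{\tau_0}+\frac{|v|_*^2}{1-\varepsilon}.$$
Also by (12), $|\omega_i|_*\le C\varepsilon|y_i|_*+C\sqrt{\log n}$. The triangle inequality and (11) now yield
$$|y_i|_*\le(1+C\varepsilon)\frac{\hat\alpha_i}{\hat\gamma_i}|q|_*+C|\nu_i|_*+Cm\sqrt{\log n}.$$
We have $\mathbb E|\nu_i|_*^2\le Cm\log n$ and $\sum_ih_i(\hat\alpha_i/\hat\gamma_i)^2=a+o(1)$. By (20) and (22),
$$\sum_i\frac{h_i}{2}|y_i|_*^2\le\frac a2\cdot\frac{\sigma^2\chi^2}{8}+\text{negligible}=\kappa\chi^2+\text{negligible}.\tag{23}$$

Concavity gives $n\tilde s_i\le ns_i^*+\gamma_i(\Gamma_i-n)$. On $[t_0,t^*)$ we have
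$$s_i=s_i^*+\gamma_i(u_i-1)-(h_i/2+o(1))(u_i-1)^2.$$
Integrating and subtracting,
$$L_i\le C(t_0+\tau_{J'})+\gamma_i\big(\Gamma_i-U_i(t^*)\big)+\Big(\frac{h_i}2+o(1)\Big)\int_{t_0}^{t^*}(u_i-1)^2dt.\tag{24}$$
The integral is at most $CQ+|y_i|_*^2$. Step 1, (16) and (23) prove the second part of (8). ∎

### A.5. Proof of Corollary 1

The optimal expected profit is $\mathbb E\,r(Z)-Nc_p-\inf_\pi R(\pi)$. By the mean central limit theorem (Esseen 1958), a standardized sum of $k$ i.i.d. variables with finite third moment is within $O(k^{-1/2})$ of the standard normal law in Wasserstein-1 distance. Since $r$ is Lipschitz, (1) gives
$$\mathbb E\,r(Z)=\mathbb E\,r(n\delta+\sigma\sqrt n\,G)+O(1).$$
Now apply Theorems 1 and 2. ∎

### A.6. Proof of Theorem 3

We begin with an estimate for any uncoordinated policy at $\delta=0$. For every fixed $K$,
$$\mathbb E[L_i;\ \Gamma_i\le n+K\sqrt n]\le C_KR(\pi).\tag{25}$$
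Indeed, $Z\le\sum_l\gamma_l(\Gamma_l-n)$ by concavity. The event $\sum_{l\ne i}\gamma_l(\Gamma_l-n)<-\gamma_iK\sqrt n$ is independent of $(L_i,\Gamma_i)$ and has probability bounded away from zero. Together with $\Gamma_i\le n+K\sqrt n$, it implies $Z<0$, and then $\rho\ge pL_i$ by (2).

**Lower bound.** Suppose that $R(\pi)\le\eta n^{1/4}$ for a small constant $\eta$. The constants below do not depend on $\eta$.

Let $\tau=\lceil n^{3/4}\rceil$ and $t_1=n-2\tau$. Split $\Gamma_i=\Gamma_i'+\Gamma_i''$, where $\Gamma_i'$ is the usage at which $P_i$ reaches $\xi-\tau$. Let $T_i\le\infty$ be the time at which machine $i$ reaches that level. Define
$$G_i=\gamma_i(\Gamma_i'-n+\tau),\qquad H_i=\gamma_i(\Gamma_i''-\tau),\qquad V_i=\int_0^{t_1\wedge T_i}(s_i-s_i^*)\,dt,\qquad V=\sum_iV_i.$$
Because the policy is uncoordinated, the $N$ pairs $(G_i,V_i)$ and the $N$ variables $H_i$ are mutually independent. Let
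$$E_i=\{|G_i|\le N\sqrt n,\ |H_i|\le5\sqrt\tau\}.$$
By (25), $\mathbb E[L_i;E_i]\le CR(\pi)$.

*Step 1: Each machine must follow its own life.* Suppose that $E_i$ holds and $T_i<t_1$. The machine then has at most $1.1\tau$ of life for the remaining time $n-T_i\ge2\tau$. So $\int_{T_i}^n|u_i-\tilde u_i|\ge(n-T_i)/3$, and (4) gives $n-T_i\le CL_i$. Thus, on $E_i$,
$$\Big|V_i-\int_0^{t_1}(s_i-s_i^*)\,dt\Big|\le CL_i.\tag{26}$$
We have $\int_0^ns_1=n\tilde s_1-L_1$. Applying (4) on $[t_1,n]$ shows that, on $E_1$,
$$V_1=t_1(\tilde s_1-s_1^*)+O(\sqrt{\tau L_1}+L_1)=G_1+O(\sqrt\tau+\sqrt{\tau L_1}+L_1).$$
Take expectations, using Jensen's inequality and the independence of $H_1$. For large $n$,
$$\mathbb E\big[|V_1-G_1|;\ |G_1|\le N\sqrt n\big]\le C\sqrt{\eta n}.\tag{27}$$

*Step 2: The adjustments must cancel when the deviations do.* Let $F$ be the event that $|G_i|\le N\sqrt n$ for all $i$ and $|\sum_iG_i|\le3\sqrt\tau$. On $\bigcap_iE_i$, equation (1) gives $Z=\sum_i(G_i+H_i)+O(1)$.

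The event that all $H_i$ lie in $[4\sqrt\tau,5\sqrt\tau]$ has probability at least $c$ and is independent of $(F,V)$. Together with $F$, it implies $Z>0$. Then (2) and (26) give $V^-\le C(\rho+L)$. The mirror event gives the same bound for $V^+$. Hence
$$\mathbb E[|V|;F]\le CR(\pi).\tag{28}$$

*Step 3: Independent machines cannot do both.* Let $j_0=\lfloor\sqrt{n/\tau}\rfloor$ and $I_j=[j\sqrt\tau,(j+1)\sqrt\tau)$ for $|j|\le j_0$. Define
$$\mathcal A_j=\{G_1\in I_j\},\qquad \mathcal B_j=\Big\{\sum_{i\ge2}G_i\in I_j,\ \ |G_i|\le N\sqrt n\text{ for }i\ge2\Big\}.$$
Each $G_i$ has density at least $c/\sqrt n$ on $[-N\sqrt n,N\sqrt n]$. So each of these events has probability at least $c\sqrt{\tau/n}$. Put
$$v_j=\mathbb E[V_1\mid\mathcal A_j],\qquad v_j'=\mathbb E[V-V_1\mid\mathcal B_j].$$
For $-j_0\le j<j_0$, the events $\mathcal A_j\cap\mathcal B_{-j}$ and $\mathcal A_{j+1}\cap\mathcal B_{-j}$ are pairwise disjoint subsets of $F$. By independence and Jensen's inequality,
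$$\mathbb E[|V|;F]\ge\frac{c\tau}{n}\sum_j\big(|v_j+v'_{-j}|+|v_{j+1}+v'_{-j}|\big)\ge\frac{c\tau}{n}\sum_j|v_{j+1}-v_j|.$$

The events $\mathcal A_j$ with $j\ge j_0/2$ have total probability at least $c$, and $G_1\ge\sqrt n/3$ on them. If $\eta$ is small enough, (27) shows that some $v_j$ is at least $\sqrt n/4$. Likewise, some $v_j$ is at most $-\sqrt n/4$. The last sum is therefore at least $\sqrt n/2$.

By (28), $R(\pi)\ge c\tau/\sqrt n\ge cn^{1/4}$. So every uncoordinated policy has regret at least $\min\{\eta,c\}\,n^{1/4}$.

**Upper bound.** Let $\vartheta=2^{-2/3}$ and $\tau_j=2^{-j}n^{3/4}$, and let $J$ be the first index with $\tau_J\le n^{1/4}$. Machine $i$ runs at $s_i^*$ until time $\tau_0$ remains. When time $\tau_j$ remains, for $j<J$, it computes $x_i^j=n-X_i-\tau_j$. It then runs for time $\tau_j/2$ at the rate that solves
$$f_i(s_i)=1+2(1-\vartheta)x_i^j/\tau_j.$$
It switches off when time $\tau_J$ remains, or earlier if it reaches level $n$ or this equation has no solution.

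Let $\nu^j$ be the noise of epoch $j$, defined as in A.4. In the absence of an early shutdown, $x^{j+1}=\vartheta x^j-\nu^j$, and so
$$x^j=\vartheta^jx^0+y^j,\qquad y^j=-\sum_{l<j}\vartheta^{j-1-l}\nu^l,\qquad \vartheta^j=\tau_j^{2/3}/\sqrt n.$$
Since $\vartheta\sqrt2<1$, Minkowski's inequality gives $\mathbb E[\|y^j\|^4\mid x^0]\le C\tau_j^2$.

With probability $1-O(n^{-2})$, we have $\|x^0\|\le\sqrt n\log n$ and $\|\nu^j\|\le\sqrt{\tau_j}\log n$ for all $j$. Then $\|x^j\|\le C\tau_j^{2/3}\log n=o(\tau_j)$, so no early shutdown occurs. The complementary event contributes $o(1)$ to the regret, and we discard it.

The second moment of $\|x^j\|$ is at most $C\tau_j^{4/3}$. As in (24),
$$\mathbb EL\le C\tau_J+C\sum_j\mathbb E\|x^j\|^2/\tau_j=O(n^{1/4}).$$

The net surplus of epoch $j$ is $(1-\vartheta)\gamma\cdot x^j+O(\|x^j\|^2/\tau_j)$. Counting only surplus whose sign is opposite to that of $\gamma\cdot x^0$ (either fixed sign if this is zero), we get
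$$\min\{A^+,A^-\}\le\sum_j\big(|\gamma\cdot y^j|-\vartheta^j|\gamma\cdot x^0|\big)^++C\sum_j\|x^j\|^2/\tau_j.$$
Put $\psi_j=\vartheta^j|\gamma\cdot x^0|/\sqrt{\tau_j}$. By the fourth-moment bound, the $j$th term of the first sum has conditional mean at most $C\sqrt{\tau_j}\min\{1,\psi_j^{-3}\}$ given $x^0$.

The independent Poisson counts that determine $x^0$ have point masses at most $C/\sqrt n$. Hence $\mathbb P(\psi_j\le v)\le Cv\tau_j^{-1/6}$ for $v\ge1$. The $j$th term therefore has mean at most $C\tau_j^{1/3}$, and these means sum to $O(n^{1/4})$. By (2), the regret is $O(n^{1/4})$. ∎

### A.7. Proof of Theorem 4

For small $\eta$, Assumption 1 holds throughout $\mathcal F$ with common derivative bounds and a common modulus of continuity for the second derivatives. All earlier estimates are therefore uniform over $\mathcal F$.

**Part (i).** For $\theta$ in a small fixed interval $[0,\theta_0]$, take
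$$\lambda_1=1/f_1(s_1^*+\theta),\qquad \lambda_2=1/f_2(s_2^*-\theta),\qquad \lambda_i=1\quad(i\ge3).$$
The first two sustainable rates become $s_1^*+\theta$ and $s_2^*-\theta$, so demand is critical for every $\theta$.

Suppose that an uncoordinated policy has regret at most $\vartheta\sqrt n$ on all these fleets, with $0<\vartheta\le1$. We show that $\vartheta\ge c$. Let
$$Y_i=\int_0^{n/2}s_i\,dt,\qquad V=\sum_iY_i-nD/2.$$

Fix a large constant $K$. By (25) and Markov's inequality, with probability at least $0.99$ we have $|\Gamma_i-n|\le K\sqrt n$ for all $i$ and $L\le C\sqrt n$. On this event, (4) gives
$$Y_1=\frac n2(s_1^*+\theta)+O(n^{3/4}),\qquad \Gamma_i-U_i(n/2)=\frac n2+O(n^{3/4}).\tag{29}$$

Let $k_i=\xi-X_i(n/2)$. Let $F$ be the event that $k_i\ge n/4$ and $|U_i(n/2)+k_i-n|\le2K\sqrt n$ for all $i$. Each remaining life has conditional mean $k_i$ and conditional variance at most $n+1$. So Chebyshev's inequality and (29) give $\mathbb P(F)\ge0.98$, for $K$ large enough.

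Both $F$ and $V$ are known at time $n/2$. On $F$, the central limit theorem shows that all lives exceed $n$ with conditional probability at least $c$, and that all fall short of $n$ with conditional probability at least $c$. These events give $Z>0$ and $Z<0$, respectively. By (2),
$$\mathbb E[|V|;F]\le C\vartheta\sqrt n.$$
Hence $|V|\le C_1\vartheta\sqrt n$ with probability at least $0.9$, for some constant $C_1$. As $Y_1$ is independent of $Y_2,\dots,Y_N$, there is a number $y(\theta)$ with
$$\mathbb P_\theta\big(|Y_1-y(\theta)|\le C_1\vartheta\sqrt n\big)\ge0.9.\tag{30}$$

The policy does not depend on $\lambda$. So $Y_1$ is a fixed function of machine 1's randomization and of a Poisson process of rate $\lambda_1$ on $[0,f_1(1)n]$. The Kullback–Leibler divergence between its laws under $\theta$ and $\theta'$ is thus at most $Cn(\theta-\theta')^2$.

If $|\theta-\theta'|\le c/\sqrt n$, Pinsker's inequality bounds the total variation distance by $1/2$. The two intervals in (30) must then intersect, so $|y(\theta)-y(\theta')|\le2C_1\vartheta\sqrt n$. Taking $O(\sqrt n)$ such steps gives
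$$|y(\theta_0)-y(0)|\le C\vartheta n.$$
But (29) and (30) give $y(\theta_0)-y(0)=\theta_0n/2+O(n^{3/4})$. Hence $\vartheta\ge c$.

**Part (ii).** Let each machine run $\pi_B$ on its own, as a fleet of size one with demand zero. For that problem $\Lambda$ is bounded, so (8) gives $\mathbb EL_i=O(t_0)$.

The clairvoyant's total rate is constant in time, so
$$\min\{A^+,A^-\}\le\sum_i\int_0^n|s_i-\tilde s_i|\,dt.$$
Inequality (4) applies outside an event of exponentially small probability. With Jensen's inequality, it bounds the mean of the right side by $O(\sqrt{nt_0})$. By (2), the regret is $O(\sqrt{nt_0})$, which is the stated bound. ∎
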